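# Conformal calibration guarantees from bias and variance

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive system is a band of distribution functions that is guaranteed to contain a calibrated forecast. Existing constructions with finite-sample guarantees rely on a symmetry between the training data and the future outcome. We study when such a guarantee is possible at all, and how thin the band can be. The training data are i.i.d. from an arbitrary statistical model, and the independent real-valued outcome has a law that is an arbitrary function of theirs. Under an overlap condition on the possible outcome laws, we characterize the minimax expected width of a band that almost surely contains an auto-calibrated forecast. Up to logarithmic factors in width and sample size, it equals the smallest achievable sum of absolute bias and root-scale squared error in estimating the probability of an interval. Neither overlap nor the logarithmic factors can be dropped entirely. Without overlap, any estimator of the outcome law with a known bound on this risk can still be conformalized, with an arbitrarily small failure probability. For convex models with affine target and bounded ratios of outcome laws, the width is given by an explicit Hellinger modulus, again up to logarithms. In regression with bounded densities, $d$ covariates and Hölder smoothness $s$, exact auto-calibration conditional on the covariate has minimax width $n^{-s/(s+d)}$ up to logarithms. This is polynomially smaller than the error of any estimator.

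## 1 Introduction

A probabilistic forecast $G$ is auto-calibrated if the outcome has distribution $G$ conditionally on $G$ (Tsyplakov, 2011). A forecast learned from finitely many observations can rarely have this property exactly. One can instead report a set of forecasts that contains a calibrated member. This idea underlies Venn predictors (Vovk et al., 2003) and conformal predictive systems (Vovk et al., 2019).

Allen et al. (2025) gave a general way to construct such sets. Under exchangeability, a procedure that is calibrated in-sample yields a band containing an out-of-sample calibrated distribution function. They also proposed the thickness of the band as a measure of epistemic uncertainty. Related constructions for point forecasts are due to van der Laan and Alaa (2025), Petej and Vovk (2026), and Gavrilopoulos and Ziegel (2026). Jonkers and Ziegel (2026) allow the test point to be a weighted draw from the augmented sample, with weights that are known or lie in a confidence region.

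This theory leaves three questions open.

1. **Which methods can be conformalized?** Allen et al. show that the only in-sample auto-calibrated procedures are binnings. Their approach therefore gives no auto-calibration guarantee for local polynomials, parametric fits, or estimators based on indirect observations.
2. **Can the guarantee hold conditionally on the covariate?** Assumptions are needed for this (Lei and Wasserman, 2014; Barber et al., 2021). Under regularity assumptions, there are asymptotic or approximate results for the weaker property of coverage (Barndorff-Nielsen and Cox, 1996; Chernozhukov et al., 2021; Conrad et al., 2026).
3. **What does the thickness measure?** It has been bounded for particular constructions, but we know of no result that identifies it with a property of the underlying statistical problem.

We address all three questions through one equivalence. For an estimator $T$ of a probability $\theta$, consider the risk
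$$
|\mathbb ET-\theta|+\mathbb E(\sqrt T-\sqrt\theta)^2 .
$$
If a band of expected width $w$ contains an auto-calibrated forecast, then it estimates the probability of every interval with risk $O(w)$. Conversely, suppose that each interval probability can be estimated with risk at most a known $\beta$. From polylogarithmically many independent runs of these estimators, we construct a band of expected width $O(\beta\log^2(1/\beta))$ that contains an exactly auto-calibrated forecast. Containment is almost sure under an overlap condition. It holds with any prescribed probability below one, in every model, if the estimates come from a single distribution function.

The converse is the main result. The estimators typically err by $\sqrt\beta$, so the band is much thinner than a confidence band. They need not be stable, symmetric or calibrated in-sample. Under overlap, the estimators for different intervals need not even be compatible with one another.

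Section 2 states the equivalence. Section 3 evaluates the optimal width in several models, including covariate-conditional calibration under smoothness. Sections 4 and 5 treat prediction intervals and epistemic uncertainty, and Section 6 concludes. Proofs are in Appendix A.

## 2 Conformalizing estimators

### 2.1 Calibration and predictive systems

Let $\mathcal P$ be a family of distributions on some measurable space, and associate with each $P\in\mathcal P$ a *target* distribution $F_P$ on $\mathbb R$. We identify distributions on $\mathbb R$ with their distribution functions (CDFs). The forecaster observes i.i.d. data $Z_1,\dots,Z_n\sim P$ and may randomize. The outcome $Y\sim F_P$ is independent of the data and of this randomization.

In the main example, $Z_i=(X_i,Y_i)$, and $F_P$ is the conditional law of $Y_{n+1}$ given $X_{n+1}=x$. In general, no observation then has the same law as the outcome.

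A *predictive system* $\Pi$ is a pair of increasing functions $0\le\Pi_\ell\le\Pi_u\le1$, computed by the forecaster, with $\Pi_\ell(y)\to0$ as $y\to-\infty$ and $\Pi_u(y)\to1$ as $y\to\infty$. Write
$$
W=\Pi_u-\Pi_\ell,\qquad w_P(\Pi)=\sup_y\mathbb E_PW(y),\qquad \mathrm{th}(\Pi)=\sup_yW(y).
$$
We call $w_P(\Pi)$ the *expected width* and $\mathrm{th}(\Pi)$ the *thickness*. The former is the quantity that Allen et al. (2025) bound for conformal isotonic distributional regression. We take the bounds to be right-continuous, since passing to right limits loses no CDF from the band and does not increase $w_P$. A *crisp* CDF is a CDF within the band that is computed by the forecaster. One always exists: use $\Pi_\ell$ on $(-\infty,0)$ and $\Pi_u$ on $[0,\infty)$.

**Definition 1.** The system $\Pi$ is *$\delta$-valid* if, for every $P\in\mathcal P$, there is a random CDF $G$, possibly on an extension of the probability space, such that
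$$
\mathcal L(Y\mid G)=G\ \text{ a.s.},\qquad \mathbb P\big(\Pi_\ell(y)\le G(y)\le\Pi_u(y)\text{ for all }y\big)\ge1-\delta .
$$
It is *valid* if this holds with $\delta=0$. The *minimax width* is
$$
\tau_n=\inf_{\Pi\text{ valid}}\ \sup_{P\in\mathcal P}w_P(\Pi),
$$
where $\Pi$ uses $n$ observations.

As in Allen et al. (2025), the forecast $G$ may depend on $Y$ and is not observed. Here it may also depend on $P$ and on further randomness. The band depends on none of these. In the regression example, validity at every $x$ means that $G$ is the law of $Y_{n+1}$ given both $G$ and $X_{n+1}=x$.

### 2.2 Bias and variance

Unless stated otherwise, an *interval* is a set $(a,b]\cap\mathbb R$ with $-\infty\le a<b\le\infty$.

**Definition 2.** For an interval $I$ and an estimator $T\ge0$ based on $n$ observations, let
$$
r_P(T,I)=|\mathbb E_PT-F_P(I)|+\mathbb E_P\big(\sqrt T-\sqrt{F_P(I)}\big)^2,
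\qquad
\beta_n=\sup_I\ \inf_T\ \sup_{P\in\mathcal P}r_P(T,I).
$$

The second term of $r_P$ is at most the mean squared error divided by $F_P(I)$. The bias is not squared, and this distinguishes $r_P$ from the usual estimation risks.

**Definition 3.** For $M\ge1$ and $\varepsilon\ge0$, the model has *$(M,\varepsilon)$-overlap* if $F_Q(A)\le MF_P(A)+\varepsilon$ for all $P,Q\in\mathcal P$ and all Borel sets $A$.

Targets with densities in $[1/2,2]$ on $[0,1]$ have $(4,0)$-overlap. If the $\chi^2$-divergences between targets are bounded, then the Cauchy–Schwarz inequality gives overlap for every $\varepsilon\in(0,1)$ with $M=O(1/\varepsilon)$.

### 2.3 Equivalence of estimation and conformal calibration

We begin with the necessary condition. It holds for every predictive system, however it was constructed.

**Theorem 1.** *Let $\Pi$ be $\delta$-valid and let $H$ be a crisp CDF. For every $P\in\mathcal P$ and every interval $I$,*
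$$
r_P(H(I),I)\le22\,w_P(\Pi)+7\delta .
$$

The next theorem provides the converse.

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $0<\beta\le1/2$ and $L=\log(1/\beta)$. Suppose that, for every interval $I$, there is an estimator $T_I\ge0$ based on $n$ observations such that $r_P(T_I,I)\le\beta$ for all $P\in\mathcal P$.*

*(i) If the model has $(M,\beta)$-overlap, then there is a valid predictive system that uses at most $Cn(L^2+\log M)$ observations and satisfies*
$$
\sup_{P\in\mathcal P}w_P(\Pi)\le C\beta L^2. \tag{1}
$$

*(ii) Suppose instead that $T_I=\hat F(I)$ for a random CDF $\hat F$. For every $\delta\in(0,1)$, there is a $\delta$-valid predictive system that uses at most $Cn(L^2+\log(1/\delta))$ observations and satisfies (1). It requires no overlap and depends on the model only through $\hat F$ and $\beta$.*

*(iii) In either case, suppose also that $\mathbb E_P\max_{I\in\mathcal I}(\sqrt{T_I}-\sqrt{F_P(I)})^2\le\beta$ for every finite family $\mathcal I$ of intervals. Then $\mathbb E_P\,\mathrm{th}(\Pi)\le C\beta L^2$. In case (i), families with at most $(M/\beta)^2$ members suffice.*

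The construction starts from a pilot estimate and adds many independent corrections, one for each scale and each magnitude. Every correction is multiplied by a random factor with mean one. After seeing $Y$, one can adjust these factors so that the resulting forecast is exactly the conditional law of $Y$. A correction of size $b$ requires its factor to change by only $O(b)$. The forecast therefore moves by $O(b^2)$, which explains why the width is of the order of a variance.

**Corollary 3.** *In every model, $\beta_n\le22\tau_n$. Suppose that for each $\varepsilon>0$ the model has $(M_\varepsilon,\varepsilon)$-overlap for some $M_\varepsilon$. Then $\tau_n\to0$ if and only if $\beta_n\to0$. If $M_\varepsilon$ grows at most polynomially in $1/\varepsilon$, then, for every $a>0$,*
$$
\beta_n=O(n^{-a})\quad\Longrightarrow\quad\tau_n=O\big(n^{-a}(\log n)^{2+2a}\big).
$$

This follows from Theorems 1 and 2(i), because $\tau_n$ is non-increasing in $n$.

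*Remark 2.1.* Overlap cannot be omitted from Theorem 2(i). Let $Z_i\sim\mathcal N(\theta,1)$ and $Y=\theta$, with $\theta\in\{0,1\}$. Then $\beta_n$ is exponentially small. However, the only auto-calibrated forecast under $\theta$ is the point mass at $\theta$. The two laws of the data have the same null sets, so a valid band must almost surely contain both point masses. Hence $\tau_n=1$.

Some logarithmic loss is also unavoidable.

**Proposition 4.** *There is a model with $(3,0)$-overlap and constants $c,C>0$ such that $\beta_n\le C/n$ and $\tau_n\ge c\sqrt{\log n}/n$ for all large $n$.*

## 3 Examples of statistical models

### 3.1 Convex models: A Hellinger modulus

Let $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and define
$$
\omega(\lambda)=\sup_{I}\ \sup_{P,Q\in\mathcal P}\Big\{|F_P(I)-F_Q(I)|-\lambda\,\big(F_P(I)+F_Q(I)\big)\,d_H^2(P,Q)\Big\}.
$$

**Theorem 5.** *In every model, $\omega(4n)\le30\beta_n$. If $\mathcal P$ is convex and dominated, $P\mapsto F_P$ is affine, and the model has $(M,0)$-overlap, then also $\beta_n\le11\,\omega(n/(4M))$.*

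In such models, Corollary 3 reduces the minimax width to a comparison of two distributions at a time. The analogous principle for estimation is due to Donoho and Liu (1991). Their modulus constrains $nd_H^2$, whereas $\omega$ subtracts it as a penalty. Our proof of the upper bound adapts the duality arguments of Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). The lower bound uses a change-of-expectation inequality of the kind studied by Derumigny and Schmidt-Hieber (2023).

**Example 1 (Direct observations).** Let $P=F_P$ range over the densities in $[1/2,2]$ on $[0,1]$. Perturbing the uniform density by $\pm c/n$ on the two halves of $[0,1]$, with $c$ small, gives $\omega(4n)\gtrsim1/n$. Thus no valid system improves on the order of the width $1/(n+1)$ that conformal binning attains within a bin of size $n$.

**Example 2 (Current status data).** Keep the same targets, but observe only $Z_i=(V_i,\mathbf 1\{Y_i\le V_i\})$, where $Y_i\sim F_P$ and $V_i$ is an independent uniform inspection time. Put $\Delta=|F_P(I)-F_Q(I)|$. Since $F_P-F_Q$ is Lipschitz,
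$$
d_H^2(P,Q)\gtrsim\int(F_P-F_Q)^2\gtrsim\Delta^3 .
$$
Also $F_P(I)+F_Q(I)\ge\Delta$. Hence $\omega(\lambda)\le\sup_\Delta(\Delta-c\lambda\Delta^4)\lesssim\lambda^{-1/3}$. This order is attained by adding a tent with centre $1/2$, slope $1/2$ and half-width $h\asymp\lambda^{-1/3}$ to the uniform CDF, and taking $I=(1/2-h,1/2]$. Therefore
$$
n^{-1/3}\lesssim\tau_n\lesssim n^{-1/3}\log^3n .
$$
An exact calibration guarantee is thus possible although no outcome is ever observed.

### 3.2 Smooth regression: Calibration conditional on the covariate

Fix $s,\Lambda>0$ and $d\ge1$. Let $\mathcal P$ consist of the laws of $(X,Y)$ on $[0,1]^d\times[0,1]$ such that:

- the density of $X$ and the conditional densities of $Y$ take values in $[1/2,2]$;
- for each $y$, the partial derivatives of order $\lceil s\rceil-1$ of $x\mapsto F(y\mid x)$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $\Lambda$.

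The conditional densities need not be smooth in $y$.

**Theorem 6.** *For any $x\in[0,1]^d$, let the target be $F(\cdot\mid x)$. There are $c,C>0$, depending only on $s,d,\Lambda$, such that for all $n\ge2$,*
$$
c\,n^{-s/(s+d)}\le\tau_n\le C\,n^{-s/(s+d)}\log^4n .
$$
*There is also a valid system with $\sup_P\mathbb E_P\,\mathrm{th}(\Pi)\le Cn^{-s/(s+d)}\log^5n$.*

The minimax error for estimating $F(y\mid x)$ has the larger order $n^{-s/(2s+d)}$ (Stone, 1980). For example, with $s=2$ and $d=1$, the width has exponent $2/3$ and the estimation error has exponent $2/5$. As $s$ grows, the exponent of the width tends to one, which is its value for classical conformal predictive systems with only marginal guarantees.

### 3.3 Parametric distributional regression

Let the model be indexed by $\vartheta$ in a convex set $\Theta\subseteq\mathbb R^p$. Assume the following, uniformly over the model.

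- An estimator $\hat\vartheta\in\Theta$ satisfies $\|\mathbb E\hat\vartheta-\vartheta\|+\mathbb E\|\hat\vartheta-\vartheta\|^2=O(1/n)$.
- The maps $\vartheta\mapsto F_\vartheta(I)$ have first and second derivatives bounded uniformly in $I$.
- The map $\vartheta\mapsto F_\vartheta$ is Lipschitz for $d_H$, and the $\chi^2$-divergences between targets are bounded.

A Taylor expansion bounds the bias of $F_{\hat\vartheta}(I)$ by $O(1/n)$. The Lipschitz condition gives the same bound for the second term of the risk. Corollary 3 then yields $\tau_n=O(n^{-1}\log^4n)$. No pivot or sufficient statistic is required.

## 4 Prediction intervals from valid systems

For a valid system and $\alpha\in(0,1)$, put
$$
C_\alpha=\{y:\Pi_u(y)>\alpha/2,\ \Pi_\ell(y-)<1-\alpha/2\}.
$$
We repeat the argument of Allen et al. (2025). If $Y\notin C_\alpha$, then $G(Y)\le\alpha/2$ or $G(Y-)\ge1-\alpha/2$. Each of these events has conditional probability at most $\alpha/2$ given $G$, so $\mathbb P(Y\in C_\alpha\mid G)\ge1-\alpha$.

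In the model of Section 3.2, the bands of Theorem 6 therefore satisfy
$$
\mathbb P(Y_{n+1}\in C_\alpha\mid X_{n+1}=x,\ G)\ge1-\alpha
$$
for every $x$, $\alpha$ and $n$, with no remainder term. As usual in conformal prediction, this probability is not conditional on the training sample.

## 5 Quantifying epistemic uncertainty

Epistemic uncertainty is the uncertainty that would disappear if $F_P$ were known. For valid systems, the width controls it at every threshold.

**Proposition 7.** *If $\Pi$ is valid and $H$ is a crisp CDF, then, for all $P\in\mathcal P$ and $y\in\mathbb R$,*
$$
|\mathbb E_PH(y)-F_P(y)|\le\mathbb E_PW(y),\qquad\mathbb E_P\big(H(y)-F_P(y)\big)^2\le3\,\mathbb E_PW(y).
$$

Integrating over $y$ shows that the expected continuous ranked probability score of $H$ exceeds that of $F_P$ by at most three times the expected area of the band. Under the conditions of Theorem 2, bias and variance are also the only obstacles to a thin band, up to logarithms.

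In this setting, the interpretation proposed by Allen et al. (2025) is therefore justified. The width should be read on the scale of a squared error, and the band should not be expected to contain $F_P$.

## 6 Discussion

For i.i.d. training data and overlapping targets, the problem of finding a thin band that contains an auto-calibrated distribution reduces, up to logarithms, to a family of scalar estimation problems. In-sample calibration is one way to obtain such a band. Theorem 2 shows that any estimator with small bias and variance provides another.

The construction has limitations. It is randomized, splits the sample into many blocks and has large constants, so it establishes what is attainable and is not a tuned forecasting method. It also needs a bound on the risk, which for conditional targets comes from a model assumption. The exact power of the logarithm remains open: when $\beta_n=O(1/n)$ and $M$ is fixed, our bounds on the worst possible $n\tau_n$ are of orders $\sqrt{\log n}$ and $\log^4n$. Finally, the proof uses the order of the real line, and we have not treated multivariate outcomes.

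## A Proofs

We omit the subscript $P$ when it is fixed. Unnumbered constants $c,C$ may change from line to line.

### A.1 Proofs of Theorem 1 and Proposition 7

Both proofs use a covariance identity familiar from size-bias couplings (Goldstein and Rinott, 1996).

*Proof of Theorem 1.* Let $I=(a,b]$, $\theta=F(I)$ and $V=W(a)+W(b)$, with $W(\pm\infty)=0$. Then $\mathbb EV\le2w$, and $|G(I)-H(I)|\le V$ outside an event of probability at most $\delta$. Thus $\mathbb E|G(I)-H(I)|\le2w+\delta$. Since $\mathbb EG(I)=\theta$, the absolute bias of $H(I)$ is at most $2w+\delta$.

Suppose that $\theta>0$. The function $f(t)=(t-\theta)/(t+\theta)$ is bounded by one and is $2/\theta$-Lipschitz on $[0,\infty)$. By auto-calibration and the independence of $Y$ and $(H,V)$,
$$
\begin{aligned}
\mathbb E(\sqrt{G(I)}-\sqrt\theta)^2
&\le\mathbb E\big[(G(I)-\theta)f(G(I))\big]\\
&=\mathbb E\big[(\mathbf 1\{Y\in I\}-\theta)\big(f(G(I))-f(H(I))\big)\big]\\
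&\le\frac2\theta\,\mathbb E|\mathbf 1\{Y\in I\}-\theta|\ \mathbb EV+2\delta\ \le\ 8w+2\delta .
\end{aligned}
$$
If $\theta=0$, then $G(I)=0$ almost surely and the same bound holds. Using $(\sqrt u-\sqrt v)^2\le|u-v|$, we obtain
$$
\mathbb E(\sqrt{H(I)}-\sqrt\theta)^2\le2(8w+2\delta)+2(2w+\delta).
$$
Adding the bias proves the claim. ∎

*Proof of Proposition 7.* The first bound follows from $\mathbb EG(y)=F(y)$. As above,
$$
\mathbb E(G(y)-F(y))^2=\mathbb E\big[(\mathbf 1\{Y\le y\}-F(y))(G(y)-H(y))\big]\le\tfrac12\mathbb EW(y).
$$
Now use $(H-F)^2\le2W+2(G-F)^2$. ∎

### A.2 A coupling lemma

The following lemma takes the place of exchangeability. Its proof is a sequential quantile coupling in the manner of Rosenblatt (1952).

**Lemma 8.** *Let $\xi_1,\dots,\xi_p$ be random functions on $[0,1]$ that are constant on the cells of a fixed finite partition. Suppose that $\int\xi_j=0$ and $|\xi_j|\le b_j$, for constants with $\sum_jb_j\le1/8$. Let $U_1,\dots,U_p$ be uniform on $[-4,4]$, and let $S$ have density $\bar g=1+\sum_j\mathbb E\xi_j$. Assume that all these variables are independent, and put $A_j=\max(U_j,0)$.*

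*Then there are random variables $A_j'\in[0,4]$ with $|A_j'-A_j|\le24b_j$ such that $g=1+\sum_jA_j'\xi_j$ is the conditional density of $S$ given $g$.*

*Proof.* Let $\lambda_j$ be the law of $A_j\xi_j$. Since $\mathbb EA_j=1$, its mean is $\bar\xi_j=\mathbb E\xi_j$. For functions $\eta_i$ with $|\eta_i|\le4b_i$, define
$$
g_j(s;\eta_1,\dots,\eta_j)=1+\sum_{i\le j}\eta_i(s)+\sum_{i>j}\bar\xi_i(s)\in[1/2,3/2].
$$
In particular, $g_0=\bar g$.

Suppose that $A_1',\dots,A_{j-1}'$ have been constructed from $S$ and $(\xi_i,U_i)_{i<j}$. Condition on these variables, write $\eta_i=A_i'\xi_i$ for $i<j$, and set
$$
\kappa(\eta)=\frac{g_j(S;\eta_1,\dots,\eta_{j-1},\eta)}{g_{j-1}(S;\eta_1,\dots,\eta_{j-1})}
=1+\frac{\eta(S)-\bar\xi_j(S)}{g_{j-1}(S;\eta_1,\dots,\eta_{j-1})}.
$$
This is a positive probability density with respect to $\lambda_j$. The function $\rho(t)=\kappa(t\xi_j)$ on $[0,4]$ satisfies
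$$
\int_0^4|\rho(t)-1|\,dt\le2b_j\int_0^4(t+1)\,dt=24b_j\le3. \tag{2}
$$
Let $A_j'$ be the solution $t\in(0,4]$ of $\int_t^4\rho=4-U_j$ if there is one, and let $A_j'=0$ otherwise. In the first case, (2) gives $|A_j'-U_j|\le24b_j$. In the second, it gives $U_j\le24b_j$. In both cases, $|A_j'-A_j|\le24b_j$.

The variable $4-U_j$ is uniform on $[0,8]$, and $\int_0^4\rho\le7$. Given also $\xi_j$, the variable $A_j'$ therefore has density $\rho/8$ on $(0,4]$. For any measurable set $B$ that does not contain the zero function, it follows that
$$
\mathbb P(A_j'\xi_j\in B)=\mathbb E\,\frac18\int_0^4\mathbf 1\{t\xi_j\in B\}\,\kappa(t\xi_j)\,dt=\int_B\kappa\,d\lambda_j .
$$
The first and last expressions are probability measures in $B$, so they also agree at the zero function. Hence $\eta_j=A_j'\xi_j$ has conditional law $\kappa\,d\lambda_j$.

Multiplying these conditional densities over $j$ gives a telescoping product. The joint law of $(S,\eta_1,\dots,\eta_p)$ is therefore
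$$
g_p(s;\eta_1,\dots,\eta_p)\,ds\ \lambda_1(d\eta_1)\cdots\lambda_p(d\eta_p).
$$
Since $g=g_p(\cdot\,;\eta_1,\dots,\eta_p)$ integrates to one, it is the density of $S$ given $(\eta_1,\dots,\eta_p)$, and hence given $g$. ∎

### A.3 Proof of Theorem 2

In case (i), put $\delta=\beta^2/(3M)$. In case (ii), we may assume that $\delta\le\beta$. Split the data into blocks of $n$ observations. Each block gives an independent copy of the family $(T_I)$. Fix $P$ and write $F=F_P$. All constants in this proof are universal.

**Step 1: A grid.** We construct points $\gamma_1<\dots<\gamma_q$, and call the components of their complement *gaps*. The grid is *fine* if every gap has $F$-mass at most $18\beta$.

We use the following fact. For any CDF $F'$ and any open or closed interval $I$, the set $\{u\in(0,1):F'^{-1}(u)\in I\}$ is an interval of length $F'(I)$. Thus $I$ contains a quantile $F'^{-1}(j\varepsilon)$, $0<j\varepsilon<1$, if $F'(I)>\varepsilon$. It contains two consecutive such quantiles if $F'(I)>2\varepsilon$.

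In case (i), take the quantiles of one fixed target at the multiples of $\beta/M$. Then $q\le M/\beta$. By overlap, every gap has mass at most $2\beta$ under every target.

In case (ii), take the quantiles at the multiples of $\beta$ of $N_0=\lceil\log(2/(\beta\delta))\rceil$ copies of $\hat F$. Then $q\le N_0/\beta$. Consider the fewer than $1/\beta$ closed intervals $[F^{-1}(9j\beta),F^{-1}(9(j+1)\beta)]$ with both levels in $(0,1)$. Each has $F$-mass at least $9\beta$. The risk bound extends to closed intervals by dominated convergence. By Markov's inequality, one copy of $\hat F$ gives such an interval mass greater than $\beta$ with probability at least $3/4$. The grid therefore meets all these intervals with probability at least $1-4^{-N_0}/\beta\ge1-\delta/2$. On that event it is fine.

**Step 2: A pilot distribution.** Cut $\mathbb R$ at $\gamma_1,\dots,\gamma_{q-1}$ into intervals $B_1,\dots,B_q$, so that $\gamma_i\in B_i$. A *grid interval* is a union of consecutive $B_i$. There are at most $q^2$ of them.

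For each grid interval $I$, let $\mu_I$ be the median of an odd number $N_1$ of fresh copies of $T_I$. One copy satisfies $|\sqrt{T_I}-\sqrt{F(I)}|\le2\sqrt\beta$ with probability at least $3/4$. By Hoeffding's inequality, the median violates this bound with probability at most $e^{-N_1/8}$. All medians therefore satisfy it with probability at least $1-\delta/2$, for some $N_1=O(L+\log(1/\delta))$.

Fix a sequence of probability vectors on the cells. In case (i), it is a dense sequence in $\{(F_Q(B_i))_{i\le q}:Q\in\mathcal P\}$. In case (ii), it enumerates the rational probability vectors. Let $\pi^0$ be its first member with $|\sqrt{\pi^0(I)}-\sqrt{\mu_I}|\le3\sqrt\beta$ for all grid intervals, or its first member if none qualifies. Put $\pi_i=(1-\beta)\pi_i^0+\beta/q>0$, and let $F_0$ be the CDF with mass $\pi_i$ at $\gamma_i$.

The *pilot* consists of everything constructed so far. Call it *good* if the grid is fine and
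$$
|\sqrt{\pi(I)}-\sqrt{F(I)}|\le6\sqrt\beta\quad\text{for all grid intervals }I. \tag{3}
$$
The pilot is good with probability at least $1-\delta$. In Steps 3–5, the objects are defined for every pilot, while expectations and error bounds are conditional on a good pilot.

**Step 3: Corrections by scale and magnitude.** Divide $[0,1]$ into consecutive segments $J_1,\dots,J_q$ of lengths $\pi_1,\dots,\pi_q$. Let $\varphi$ be the distribution that spreads mass $F(B_i)$ uniformly over $J_i$, and let $\Phi$ be its CDF. Since the grid is fine,
$$
\sup_y|F(y)-\Phi(F_0(y))|\le18\beta. \tag{4}
$$

For a dyadic interval $v\subseteq[0,1]$ and $t\in(0,1)$, let $I_t$ be the union of the $B_i$ with $|J_i\cap v|/|J_i|>t$. This set is empty or a grid interval. Moreover,
$$
\varphi(v)=\int_0^1F(I_t)\,dt,\qquad|v|=\int_0^1\pi(I_t)\,dt .
$$
Define $T_v=\int_0^1T_{I_t}\,dt$, with $T_\emptyset=0$. The function $(a,b)\mapsto(\sqrt a-\sqrt b)^2$ is jointly convex, so the risk bound and (3) give
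$$
|\mathbb ET_v-\varphi(v)|\le\beta,\qquad
\mathbb E(\sqrt{T_v}-\sqrt{|v|})^2\le49\beta,\qquad
(\sqrt{\varphi(v)}-\sqrt{|v|})^2\le36\beta. \tag{5}
$$

Let $m=\lceil\log_2(1/\beta)\rceil$. For $|v|=2^{-k}$ with $0\le k<m$, write $v_-$ and $v_+$ for the two halves of $v$, and put
$$
\psi_v=\mathbf 1_{v_-}-\mathbf 1_{v_+},\qquad
d_v=\frac{\varphi(v_-)-\varphi(v_+)}{|v|},\qquad
D_v=\frac{T_{v_-}-T_{v_+}}{|v|}.
$$
The Haar expansion $1+\sum_vd_v\psi_v$ is the histogram of $\varphi$ on the dyadic cells of length $2^{-m}\le\beta$. By (5), each of these cells has $\varphi$-mass at most $49\beta$. The CDF $\Phi_m$ of the histogram therefore satisfies
$$
\sup|\Phi_m-\Phi|\le49\beta. \tag{6}
$$

Write $\langle x\rangle=\min(x^2,|x|)$. We have $\langle x-x'\rangle\le4\langle x\rangle+4\langle x'\rangle$, and $\langle(t-1)/2\rangle\le2(\sqrt t-1)^2$ for $t\ge0$. Taking $t=T_{v_\pm}/|v_\pm|$ gives
$$
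|v|\,\langle D_v\rangle\le16\sum_\pm\big(\sqrt{T_{v_\pm}}-\sqrt{|v_\pm|}\big)^2. \tag{7}
$$
Together with (5), this yields
$$
|v|\,\mathbb E\langle D_v\rangle\le C\beta,\qquad|v|\,|\mathbb ED_v-d_v|\le2\beta. \tag{8}
$$

Set $b_j=2^{-j}/(8m)$ for $1\le j\le m$. For each of the $m^2$ pairs $(k,j)$, compute the $D_v$ from a fresh block and define
$$
\xi_{kj}=\sum_{|v|=2^{-k}}D_v\,\mathbf 1\{b_j/2<|D_v|\le b_j\}\,\psi_v .
$$
These functions are independent and integrate to zero. They satisfy $|\xi_{kj}|\le b_j$ and $\sum_{k,j}b_j\le1/8$.

Let $\bar g=1+\sum_{k,j}\mathbb E\xi_{kj}$, with CDF $\bar G$. The coefficient of $\psi_v$ in $\bar g$ is $\mathbb E[D_v\mathbf 1\{b_m/2<|D_v|\le b_1\}]$. It differs from $\mathbb ED_v$ by at most $\beta+16m\,\mathbb E\langle D_v\rangle$. By (8), it differs from $d_v$ by at most $C\beta m/|v|$.

For a given $u$, at most one $v$ at each level has $\int_0^u\psi_v\neq0$, and this integral is at most $|v|/2$ in absolute value. Thus $\sup|\bar G-\Phi_m|\le C\beta m^2$. With (4) and (6), we conclude that
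$$
\sup_y|F(y)-\bar G(F_0(y))|\le C_0\beta m^2. \tag{9}
$$

**Step 4: The band.** Draw independent multipliers $A_{kj}$ as in Lemma 8. Define
$$
H(y)=\int_0^{F_0(y)}\Big(1+\sum_{k,j}A_{kj}\xi_{kj}\Big),\qquad
R(y)=(3C_0+8)\beta m^2+24\sum_{k,j}b_j\Big|\int_0^{F_0(y)}\xi_{kj}\Big| .
$$
Both can be computed by the forecaster. The integrand defining $H$ is a density with values in $[1/2,3/2]$, so $H$ is a CDF. Put
$$
\Pi_\ell(y)=\sup_{z\le y}\max\{H(z)-R(z),0\},\qquad
\Pi_u(y)=\inf_{z\ge y}\min\{H(z)+R(z),1\}.
$$
This is a predictive system with $W\le2R$. It contains every CDF $G$ with $|G-H|\le R$.

If $b_j/2<|D_v|\le b_j$, then $b_j|D_v|\le2\langle D_v\rangle$. The ranges for different $j$ are disjoint, and the copies of $D_v$ have the same law. By (8), the terms of $R(y)$ at level $k$ therefore have total expectation at most $C\beta$. Hence $\mathbb ER(y)\le C\beta m^2$. Bad pilots contribute at most $\delta\le\beta$ to the expected width, which proves (1). The number of blocks is at most $N_0+N_1+m^2$, as required.

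Under the assumption in (iii), convexity, (3) and (7) give $\mathbb E\max_v|v|\langle D_v\rangle\le C\beta$. Only the at most $q^2$ grid intervals enter this bound. Each of the $m^2$ terms of $R$ then has expected supremum at most $C\beta$, which proves (iii).

**Step 5: The calibrated forecast.** Let $V=F(Y-)+U(F(Y)-F(Y-))$, where $U$ is a new independent standard uniform variable. Then $V$ is uniform, and $Y=F^{-1}(V)$ almost surely. The variable $S=\bar G^{-1}(V)$ has density $\bar g$. It is independent of the corrections and of the forecaster's randomization.

Apply Lemma 8 to obtain $g=1+\sum_{k,j}A_{kj}'\xi_{kj}$. Almost surely, $Y\le y$ if and only if $S\le\bar G^{-1}(F(y))$. Therefore
$$
G(y)=\int_0^{\bar G^{-1}(F(y))}g
$$
is the conditional CDF of $Y$ given $g$ and the pilot. This holds for every pilot, so $G$ is auto-calibrated.

On a good pilot, the inequality $g\le3\bar g$, the bound (9) and Lemma 8 give
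$$
|G(y)-H(y)|\le3\,|F(y)-\bar G(F_0(y))|+\sum_{k,j}|A_{kj}'-A_{kj}|\,\Big|\int_0^{F_0(y)}\xi_{kj}\Big|\le R(y).
$$
Thus $\Pi$ is $\delta$-valid. This completes case (ii).

**Step 6: Almost sure containment under overlap.** We first show that, for every pilot, the band contains a distribution $K$ with
$$
\beta F\le K\le3MF\quad\text{as measures}. \tag{10}
$$
By construction, $\pi_i=(1-\beta)F_Q(B_i)+\beta/q$ for some $Q$ in a countable subset of $\mathcal P$. Let $F'$ be the minimum of the measures $F_Q$ and $MF$. Overlap gives $F'(\mathbb R)\ge1-\beta$. Let $h_i\le3\pi_i/2$ be the mass of $H$ at $\gamma_i$, and define
$$
K_0=(1-\beta)^2\sum_i\frac{h_i}{\pi_i}F'(\,\cdot\cap B_i),\qquad K=K_0+(1-K_0(\mathbb R))F .
$$
Then $K_0(B_i)\le(1-\beta)h_i$, and
$$
\beta\le1-K_0(\mathbb R)=\sum_i\frac{h_i}{\pi_i}\big(\pi_i-(1-\beta)^2F'(B_i)\big)\le\tfrac32\big(1-(1-\beta)^3\big)\le\tfrac92\beta .
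$$
Since also $K_0\le\frac32MF$, this proves (10).

Because $K_0\le\frac32F_Q$, each gap has $K_0$-mass at most $3\beta$. Moving the $K_0$-mass of each $B_i$ to $\gamma_i$ therefore changes the distribution function by at most $3\beta$. The resulting measure lies below $H$ and has total mass $K_0(\mathbb R)$. Hence $\sup|K-H|\le3\beta+\frac92\beta\le8\beta$, and $K$ lies in the band.

Now modify the system. With probability $\beta$, independently of everything else, report the vacuous band $\Pi_\ell=0$, $\Pi_u=1$. This adds at most $\beta$ to the expected width and to the expected thickness.

Let $E$ be the event that the pilot is bad and the band has not been replaced. Let $\nu$ be the law of $K$ restricted to $E$, so that $\nu$ has total mass at most $\delta$. Define $G$ as follows.

- If the pilot is good and the band has not been replaced, use the forecast from Step 5.
- On $E$, set $G=K$.
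- If the band has been replaced and $Y=y$, draw $G$ from the sub-probability measure
$$
\frac1\beta\Big(\frac1\beta\frac{dK}{dF}(y)-1\Big)\,\nu(dK).
$$
With the remaining probability, let $G$ be the point mass at $y$.

By (10), the measure in the third case is non-negative and has mass at most $3M\delta/\beta^2=1$. The density $dK/dF$ can be chosen jointly measurable, since $K$ is a finite linear combination of measures from a fixed countable family. In all three cases, $G$ lies in the band.

The outcome $Y$ is independent of $(K,E)$ and of the replacement. Thus $E$ and the draws from the displayed measure together contribute
$$
\nu(dK)F(dy)+\Big(\frac1\beta\frac{dK}{dF}(y)-1\Big)\nu(dK)F(dy)=\frac1\beta\,\nu(dK)\,K(dy)
$$
to the joint law of $(G,Y)$. This part of the law satisfies $\mathbb E[f(G)\mathbf 1\{Y\le y\}]=\mathbb E[f(G)G(y)]$ for all bounded measurable $f$ and all $y$. The same is true of the part from Step 5 and of the point masses. Adding the three identities shows that $G$ is auto-calibrated. ∎

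### A.4 Proof of Proposition 4

Let $\lambda_k=2\pi2^k$ and $|\vartheta_k|\le1/(4k^2)$ for $k\ge1$. The target has density $1+\sum_k\vartheta_k\sin(\lambda_ky)\in[1/2,3/2]$ on $[0,1]$. One observation is a sequence of independent variables with laws $\mathcal N(\vartheta_k,2^k)$. Write $\bar Z_k$ for the sample mean of the $k$th coordinates.

For $I\subseteq[0,1]$, the estimator $T_0=|I|+\sum_k\bar Z_k\int_I\sin(\lambda_ky)\,dy$ is unbiased for $\theta=F(I)$, and
$$
\operatorname{Var}T_0\le\sum_k\frac{2^k}n\min(|I|,2^{-k})^2\le\frac{C\theta}n .
$$
For all real $x$ and $\theta>0$,
$$
x_+-x\le\frac{(x-\theta)^2}{4\theta},\qquad(\sqrt{x_+}-\sqrt\theta)^2\le\frac{(x-\theta)^2}\theta. \tag{11}
$$
Hence $(T_0)_+$ has risk at most $C/n$, and $\beta_n\le C/n$.

Now let $\Pi$ be valid, with worst-case expected width $w$ and a crisp CDF $H$. We may assume that $w\le(\log n)/n$. For a CDF $F'$, put
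$$
t_k(F')=-2\lambda_k\int_0^1\cos(\lambda_kz)F'(z)\,dz .
$$
If $F'$ is supported on $[0,1]$, then $t_k(F')=2\int\sin(\lambda_ky)\,dF'(y)$. This applies to $F$, where it gives $t_k(F)=\vartheta_k$, and almost surely to $G$.

Let $m=\lfloor\frac12\log_2n\rfloor$ and $\sigma_k=(2^k/n)^{1/2}$, so that $\sigma_k\le n^{-1/4}$ for $k\le m$. Draw $\vartheta_k=\pm\sigma_k$ with independent uniform signs for $k\le m$, and set $\vartheta_k=0$ otherwise. These parameters are admissible for large $n$. Expectations below include this prior.

Any estimator gets the sign of $\vartheta_k$ wrong with probability at least $\mathbb P(\mathcal N(0,1)>1)>0.15$. Thus $\mathbb E|t_k(H)-\vartheta_k|\ge0.15\sigma_k$. For large $n$, we also have $\mathbb E|t_k(G)-t_k(H)|\le2\lambda_kw\le0.05\sigma_k$. Therefore $\mathbb E(t_k(G)-\vartheta_k)^2\ge\sigma_k^2/100$.

Put $e_k=2\sin(\lambda_kY)-\vartheta_k$. Auto-calibration and independence, applied for each $\vartheta$, give
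$$
\mathbb E(t_k(G)-\vartheta_k)^2=\mathbb E\big[e_k\,(t_k(G)-t_k(H))\big].
$$
Multiplying by $2^{-k}$ and summing over $k\le m$, we obtain
$$
\frac m{100n}\le4\pi\int_0^1\mathbb E\Big[W(z)\,\Big|\sum_{k\le m}e_k\cos(\lambda_kz)\Big|\Big]dz .
$$
Given $\vartheta$, the inner sum is centred and independent of $W(z)$. Its variance is at most $3m$, because the sines are orthogonal and the density is at most $3/2$. The right-hand side is therefore at most $4\pi w\sqrt{3m}$, and $w\ge c\sqrt m/n$. ∎

### A.5 Proof of Theorem 5

Fix $I$ and write $\theta_P=F_P(I)$.

*Lower bound.* Suppose that $T$ has risk at most $\beta$ throughout the model. Fix $P,Q$, and put $\Delta=|\theta_P-\theta_Q|$, $a=\theta_P+\theta_Q$ and $T'=\min(T,4a)$. For $\theta\in\{\theta_P,\theta_Q\}$,
$$
0\le T-T'\le4(\sqrt T-\sqrt\theta)^2,\qquad(T'-\theta)^2\le9a(\sqrt T-\sqrt\theta)^2 .
$$
Under both laws, $T'$ thus has absolute bias at most $4\beta$ and mean squared error at most $9a\beta$.

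By the Cauchy–Schwarz inequality and the subadditivity of $d_H^2$ over products, every bounded statistic $f$ satisfies
$$
|\mathbb E_Pf-\mathbb E_Qf|^2\le2n\,d_H^2(P,Q)\,(\mathbb E_Pf^2+\mathbb E_Qf^2).
$$
Take $f=T'-\theta_P$ and use $\Delta\le a$. This gives
$$
\Delta-8\beta\le\sqrt{2na\,d_H^2(P,Q)\,(27\beta+2\Delta)}\le2na\,d_H^2(P,Q)+\frac{27\beta+2\Delta}4 .
$$
Hence $\Delta-4na\,d_H^2(P,Q)\le30\beta$.

*Upper bound.* Let $a=\inf_P\theta_P$, so that $\theta_P\le Ma$ for all $P$. The case $a=0$ is trivial. Write $\omega=\omega(n/(4M))$, let $\mu$ be a $\sigma$-finite dominating measure, and consider
$$
\Psi(f;P,Q,R)=\theta_P-\theta_Q-\int f\,d(P-Q)+\frac{\operatorname{Var}_Rf}{na}.
$$
Here $f$ ranges over the weak-* compact ball $\|f\|_{L^\infty(\mu)}\le n$, and $(P,Q,R)\in\mathcal P^3$. The function $\Psi$ is convex and weak-* lower semicontinuous in $f$, and concave in $(P,Q,R)$. Under these conditions, the minimax theorem of Fan (1953) states that $\min_f\sup_{P,Q,R}\Psi=\sup_{P,Q,R}\min_f\Psi$.

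Given $P,Q,R$ with densities $p,q,r$, take
$$
f=na\,\frac{p-q}{p+q+2r},\qquad\kappa=\int\frac{(p-q)^2}{p+q+2r}\,d\mu,
$$
with $0/0=0$. Then $\Psi\le\theta_P-\theta_Q-na\kappa/2$. The laws $(P+R)/2$ and $(Q+R)/2$ belong to $\mathcal P$, and their squared Hellinger distance is at most $\kappa/2$. Hence $\omega\ge(\theta_P-\theta_Q)/2-na\kappa/4$, and so $\Psi\le2\omega$.

Consequently, a single $f$ satisfies $\Psi\le2\omega$ for all $P,Q,R$. For this $f$, define
$$
T_0=\frac1n\sum_{i=1}^nf(Z_i)+\sup_Q\Big(\theta_Q-\int f\,dQ\Big).
$$
Under $P$, its mean $\bar\theta$ lies in $[\theta_P,\theta_P+2\omega]$, and its variance is at most $2a\omega\le2\bar\theta\omega$. Apply (11) with $\bar\theta$ in place of $\theta$. The estimator $(T_0)_+$ has bias at most $5\omega/2$, and
$$
\mathbb E\big(\sqrt{(T_0)_+}-\sqrt{\theta_P}\big)^2\le2(2\omega)+2(\bar\theta-\theta_P)\le8\omega .
$$
Its risk is therefore at most $11\omega$. ∎

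### A.6 Proof of Theorem 6

Put $h=n^{-1/(s+d)}$ and $\varepsilon=h^s=1/(nh^d)$. Constants may depend on $s,d,\Lambda$.

*Lower bound.* Under $P$, let $X$ and $Y$ be independent and uniform. Under $Q$, let $X$ be uniform and let $Y$ given $X=x'$ have density
$$
1+c\,h^s\,\chi\big((x'-x)/h\big)\big(\mathbf 1\{y\le1/2\}-\mathbf 1\{y>1/2\}\big).
$$
Here $0\le\chi\le1$ is a smooth, compactly supported function with $\chi(0)=1$. For small $c$, both laws belong to the model. For $I=(-\infty,1/2]$, the targets differ by $c\varepsilon/2$, while $n\,d_H^2(P,Q)\le Cc^2nh^{2s+d}=Cc^2\varepsilon$. Thus $\omega(4n)\gtrsim\varepsilon$ if $c$ is small enough. Theorems 1 and 5 give $\tau_n\gtrsim\varepsilon$.

*Upper bound.* We use local polynomial regression. Let $B\subseteq[0,1]^d$ be a cube of side $h$ that contains $x$. Let $e(x')$ be the vector of monomials of degree less than $s$ in $(x'-x)/h$, and set
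$$
\hat\Sigma=\varepsilon\sum_{i:X_i\in B}e(X_i)e(X_i)^\top .
$$
The smallest eigenvalue of $\mathbb E\hat\Sigma$ is at least some $2c>0$, by the lower bound on the density of $X$ and compactness over the position of $x$ in $B$. Let $E$ be the event that $\hat\Sigma$ has smallest eigenvalue at least $c$ and that $B$ contains at most $4/\varepsilon$ covariates. Bernstein's inequality, applied entrywise, gives $\mathbb P(E^c)\le Ce^{-c'/\varepsilon}\le C\varepsilon$.

On $E$, define the weights
$$
a_i=\varepsilon\,e(x)^\top\hat\Sigma^{-1}e(X_i)\,\mathbf 1\{X_i\in B\}.
$$
They reproduce the value at $x$ of every polynomial of degree less than $s$. They also satisfy $\max_i|a_i|\le C\varepsilon$ and $\sum_i|a_i|\le C$. Let $T_0=\sum_ia_i\mathbf 1\{Y_i\in I\}$. Put $T_I=(T_0)_+$ on $E$, and $T_I=0$ otherwise.

Write $\theta=F(I\mid x)$ and condition on covariates in $E$. By Taylor's theorem, the mean of $T_0$ is within $C\varepsilon$ of $\theta$. Since $F(I\mid X_i)\le4\theta$, its variance is at most $C\varepsilon\theta$. For $t\ge1$, Bernstein's inequality gives
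$$
|T_0-\theta|\le C\big(\sqrt{\varepsilon\theta t}+\varepsilon t\big)
$$
with conditional probability at least $1-2e^{-t}$. On this event,
$$
T_I-T_0\le C\varepsilon t,\qquad
(\sqrt{T_I}-\sqrt\theta)^2\le\min\Big\{|T_0-\theta|,\frac{(T_0-\theta)^2}\theta\Big\}\le C\varepsilon t .
$$
(If $\theta=0$, then $T_0=0$ almost surely.) Integrating over $t$ and adding the contribution of $E^c$ gives $r_P(T_I,I)\le C\varepsilon$. The model has $(4,0)$-overlap, so Corollary 3 with $a=s/(s+d)<1$ yields the bound on $\tau_n$.

Finally, a union bound shows that
$$
\mathbb E\max_{I\in\mathcal I}\big(\sqrt{T_I}-\sqrt{F(I\mid x)}\big)^2\le C\varepsilon\log n
$$
for every family $\mathcal I$ of at most $16n^2$ intervals. For large $n$, Theorem 2(iii) applies with $\beta=C\varepsilon\log n$. It gives a valid system with expected thickness $O(\varepsilon\log^3n)$ from $O(n\log^2n)$ observations. Expressing this in terms of the total sample size proves the last claim. For bounded sample sizes, the vacuous band suffices after enlarging $C$. ∎
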